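# How Gossip Changes the Loss in Decentralized Training: Feature Learning from Linearly Many Samples and a Hitting-Time Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized gradient descent (DGD) is usually analyzed as an approximation to centralized training. We show that it can learn features that centralized gradient descent never finds on the same objective and data, even when all clients have the same distribution. We consider bounded labels that depend on one direction in $\mathbb R^d$. We train the first layer of a sigmoidal network with small input gain, using the hinge loss and a norm penalty. The DGD step size $\eta$ is at most $(1-\lambda_2)\sqrt{d/n}$, where $n$ is the total sample size and $1-\lambda_2$ is the spectral gap.

Each client memorizes its own samples more than the network does, by an amount proportional to a random-walk hitting time. In an explicit range of step sizes, this replaces the loss by its Moreau envelope. Consequently, for every Gaussian single-index task of generative exponent at most two, filters with suitable biases recover the direction to any fixed accuracy from $O(d)$ samples, for example on sufficiently large expanders. For centered labels with information exponent $s\ge3$ and generative exponent at least two, centralized gradient descent instead stays nearly orthogonal to the direction at all times, from $n=Cd$ up to $n=d^{s-1}/\mathrm{polylog}\,d$. For a class of tasks covering every even $s\ge4$, the transition occurs at $\eta H\asymp\sqrt{n/d}$, where $H$ is the largest mean hitting time. Within our step-size range, rings of every size fail on these tasks.

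## 1 Introduction

In decentralized learning, clients alternate local gradient steps with averaging over a communication graph. Their models never agree exactly, and most theory treats this disagreement as an error to be controlled (Yuan et al., 2016; Takezawa et al., 2026).

Anonymous (2026) studied the process through feature learning. For a two-layer network on signal–noise data, that work tracks how a linear signal and sample-specific noise travel through the graph. Communication determines how much of each reaches a client, and memorized noise counts against generalization. Its coefficient recursions also contain an asymmetry: a sample enters at its owner and reaches everyone else later. This raises the following question.

*Can the extra memorization at a sample's owner change which features are learnable, and which communication graphs make this happen?*

We answer it for labels that depend nonlinearly on a hidden direction. The extra memorization shifts the point at which each sample's gradient is evaluated. The shift depends on the label, so DGD uses statistics of the data that are absent from the expected centralized gradient.

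Our results concern first-layer training with bounded labels, small input gain and $\eta\le(1-\lambda_2)\sqrt{d/n}$. The contributions are as follows.

1. **Communication changes the loss.** In an explicit step-size range, the average model follows gradient descent on a Moreau envelope whose parameters are proportional to hitting times. The approximation also holds for derivatives with respect to the initialization (Theorem 4.2).

2. **A polynomial separation of arbitrary degree.** With suitable graphs, step sizes and biases, DGD recovers every Gaussian single-index feature of generative exponent at most two from $O(d)$ samples, with no logarithmic factor (Theorem 4.3). For centered labels with information exponent $s\ge3$ and generative exponent at least two, centralized full-batch descent fails at all times when $Cd\le n\le d^{s-1}/(C\log d)^{s-2}$ (Theorem 4.4).

3. **A topology threshold.** Suppose in addition that $s$ is even and that the squared label reveals the feature at second order. Then, in the same range of $n$, some allowed step size succeeds if and only if $(1-\lambda_2)H\gtrsim n/d$, up to a constant factor (Theorem 4.5 and Corollary 4.6). Both rings and exact averaging fail, while large expanders succeed.

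## 2 Related Work

**Decentralized optimization and communication topology.** DGD is gradient descent on a graph-penalized objective (Yuan et al., 2016), a fact we use. Vogels et al. (2022) and Takezawa et al. (2026) show that convergence rates depend on more of the spectrum than the gap. In our setting, the rest of the spectrum can decide whether a feature is learned at all.

**Generalization theory of decentralized learning.** Stability analyses bound the generalization gap (Le Bars et al., 2024). Zhu et al. (2023) relate disagreement in decentralized SGD to sharpness-aware minimization. Dinh et al. (2020) introduce Moreau envelopes deliberately, in parameter space, for personalization. Our envelope acts on single preactivations and emerges from unmodified DGD. Our starting point is the accumulated mixing matrix of Anonymous (2026), whose analysis assumes $d\gtrsim n^2$ and a signal linear in the label.

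**Feature learning in neural networks.** Online SGD needs about $d^{s-1}$ samples at information exponent $s\ge3$ (Ben Arous et al., 2021; Barzilai & Shamir, 2026). Statistical-query and low-degree algorithms need about $d^{s^*/2}$ samples, where $s^*$ is the generative exponent (Damian et al., 2024). Thus $s^*\le2$ is the full range in which one can expect efficient learning from $O(d)$ samples. Spectral methods reach this size by transforming labels explicitly (Mondelli & Montanari, 2018).

The idea that reusing a sample transforms its label is due to Dandi et al. (2024), Lee et al. (2024) and Arnaboldi et al. (2024). The last two obtain $\widetilde O(d)$ guarantees with two-step updates, and Tsiolis et al. (2025) identify learning-rate transitions for such online methods. For full-batch descent, Kovačević et al. (2026) prove $O(d)$ guarantees with a truncated quadratic link, and Montanari & Wang (2026) study thresholds at proportional sample size. We compare two full-batch methods that reuse every sample equally often. The difference between them comes from communication alone.

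## 3 Preliminaries

**Notation.** We write $\mathrm{He}_\ell$ for the probabilists' Hermite polynomials, $\circ$ for the entrywise product, and $J=\mathbf 1\mathbf 1^\top/K$.

**Data and Model.** Each of $K$ clients holds $\bar n$ samples. The $n=K\bar n$ samples are independent, and $k(i)$ denotes the owner of sample $i$. A sample at client $k$ has the form
$$x=z\mu+\xi,\qquad \xi\sim\mathcal N(0,I-\mu\mu^\top),\qquad (z,y)\sim P_k .$$
Here $\mu$ is an unknown unit vector, $\xi$ is independent of $(z,y)$, $|y|\le1$, and $z$ has sub-Gaussian norm at most a fixed constant. We write $\mathbb E_k$ for expectation at client $k$ and $\bar{\mathbb E}=K^{-1}\sum_k\mathbb E_k$.

Identical clients with $z\sim\mathcal N(0,1)$ give the Gaussian single-index model. Its *information exponent* is the least $s\ge1$ with $\mathbb E[y\,\mathrm{He}_s(z)]\ne0$. Its *generative exponent* is the least $\ell\ge1$ with $\mathbb E[\mathrm{He}_\ell(z)\mid y]\not\equiv0$.

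Each client has a network
$$f(x)=\frac1m\sum_{r=1}^m a_r\,\sigma(\beta\langle w_r,x\rangle+b_r),$$
with fixed signs $a_r$, fixed biases $b_r\in[-B,B]$ and gain $\beta>0$. The activation is real analytic, $|\sigma|\le1$, $\sigma'>0$, and each derivative is bounded. The hyperbolic tangent and the logistic function are examples.

**Objectives.** Each client minimizes its empirical hinge loss plus $m^{-1}\sum_rR(w_r)$, where $R(w)=\frac14(\|w\|^2-1)^2$. Since $|yf|\le1$, the hinge loss equals $1-yf$, so the filters evolve separately. We follow one filter and put $\phi(u)=a\sigma(\beta u+b)$.

**Communication and Updates.**

**Assumption 3.1** (Mixing matrix)**.** *The matrix $M$ is nonnegative, symmetric, doubly stochastic and positive semidefinite, with second eigenvalue $\lambda_2<1$.*

All clients start from the same $w^0$, uniform on the unit sphere. With $1/m$ absorbed into the step size, DGD is
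$$w_k^{t+1}=\sum_qM_{kq}w_q^t+\frac{\eta}{\bar n}\sum_{i:\,k(i)=k}y_i\phi'(\langle w_k^t,x_i\rangle)x_i-\eta\nabla R(w_k^t).\tag{1}$$
*Centralized gradient descent* is (1) with all samples at one client. Equivalently, the models are averaged exactly after each gradient step.

Define
$$G=\sum_{t\ge0}(M^t-J),\qquad H_k=KG_{kk},\qquad H=\max_kH_k,\qquad \kappa=(1-\lambda_2)H.$$
The number $H_k$ is the expected time for the walk $M$ to hit $k$ from a uniform start (Aldous & Fill, 2002).

## 4 Main Results

The sampling error and the memorization levels are
$$\omega=\sqrt{d/n},\qquad \tau_k=\frac{\eta d\,G_{kk}}{\bar n}=\eta H_k\omega^2,\qquad \tau=\max_k\tau_k .$$

**Assumption 4.1.** *We have $\log^6n\le d$, and DGD uses $0<\eta\le(1-\lambda_2)\omega$.*

Both assumptions are in force throughout. The positive constants $\theta_0,\beta_0,\eta_0$ below depend only on $\sigma$, $B$, the sub-Gaussian bound, and the parameters $j,s,\alpha$ of the statement. The constant $C$ may also depend on $\beta$ and the accuracy $\varepsilon$. None depends on $d,n,K$ or $M$. The bias intervals $\mathcal I$ depend only on $\sigma$ and on the integers and signs in the hypotheses, and we take $B$ large enough to contain them.

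### 4.1 Effective dynamics

Let
$$\Phi_\tau(y,u)=\max_{u'}\Big\{y\phi(u')-\frac{(u'-u)^2}{2\tau}\Big\},\qquad U(w)=\frac1K\sum_k\mathbb E_k\,\Phi_{\tau_k}(y,\langle w,x\rangle).$$
Thus $-\Phi_\tau$ is the Moreau envelope of the sample loss. Write $\bar w^t$ for the average of the clients' filters. Write $v^t$ for its derivative along any curve of shared unit initializations.

**Theorem 4.2** (Communication changes the loss)**.** *Let $\beta\le\beta_0$, $d\ge C$ and $C\omega\le\tau\le\theta_0/\beta^2$. Put $N=\lceil\sqrt{\omega\tau}/\eta\rceil$ and $h=\eta N$. With probability at least $1-C/d$ over the data, for every unit initialization and every $t\ge0$,*
$$\big\|\bar w^{t+N}-\bar w^t-h\nabla(U-R)(\bar w^t)\big\|\le Ch\tau(\omega/\tau)^{1/8},$$
$$\big\|v^{t+N}-v^t-h\nabla^2(U-R)(\bar w^t)v^t\big\|\le Ch\tau(\omega/\tau)^{1/8}\max_{t'\le t}\|v^{t'}\|.$$

The proof is in Appendix A.3. The expansion $\Phi_\tau=y\phi+\frac\tau2y^2\phi'^2+\cdots$ contains every power of the label, whereas the centralized objective contains only the first. The derivative estimate lets us exploit these terms from a random start, where the signal can be much smaller than the error in the first estimate.

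### 4.2 Feature learning from linearly many samples

The data, the topology and the placement of clients enter through
$$S_{j,\ell}=\frac1K\sum_k\Big(\frac{H_k}{H}\Big)^{j-1}\mathbb E_k[y^j\mathrm{He}_\ell(z)].$$
We say that a filter *recovers $\mu$ to accuracy $\varepsilon$* if
$$\langle w_k^t,\mu\rangle^2\ge(1-\varepsilon)\|w_k^t\|^2\quad\text{for every client $k$ and every }t\ge CH\log d.\tag{2}$$

**Theorem 4.3** (Linear sample complexity)**.** *Let $\ell\in\{1,2\}$, $j\ge1$ and $\alpha>0$. Suppose that $S_{j',\ell}=0$ for $1\le j'<j$ and $|S_{j,\ell}|\ge\alpha$. If $\ell=2$, suppose also that $\mathbb E_k[z\mid y]=0$ for all $k$. There is an interval $\mathcal I$ with the following property. If $\beta\le\beta_0$, $\varepsilon\in(0,1)$ and*
$$d\ge C,\qquad n\ge Cd,\qquad \theta_0/2\le\beta^2\tau\le\theta_0,$$
*then a filter with $a=1$ and $b\in\mathcal I$ satisfies (2) with probability at least $1-C/d$.*

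Assumption 4.1 allows such a step size whenever $\kappa\ge\theta_0\beta^{-2}(n/d)^{3/2}$. For $n\asymp d$, this asks only that $\kappa$ exceed a constant. With uniformly random signs and biases, each filter qualifies with constant probability.

The theorem covers every Gaussian single-index task with bounded labels and generative exponent $\ell\le2$, provided $K^{-1}\sum_kH_k\ge cH$. Indeed, polynomials are dense in $C[-1,1]$, so there is a first $j\ge1$ with $\mathbb E[y^j\mathrm{He}_\ell(z)]\neq0$. Jensen's inequality then gives $|S_{j,\ell}|\ge c^{j-1}|\mathbb E[y^j\mathrm{He}_\ell(z)]|$.

### 4.3 Failure at all times

We next consider tasks that satisfy, for some $s\ge3$ and $\alpha>0$,
$$\mathbb E_k[z\mid y]=0\ \text{ for all }k,\qquad \bar{\mathbb E}[yz^q]=0\ \text{ for }0\le q<s,\qquad \bar{\mathbb E}y^2\ge\alpha.\tag{3}$$
In the Gaussian model, this means nonzero centered labels, generative exponent at least two and information exponent at least $s$.

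**Theorem 4.4** (Failure below the threshold)**.** *Assume (3), $\beta\le\beta_0$, $d\ge C$ and*
$$Cd\le n\le d^{s-1}/(C\log d)^{s-2}.\tag{4}$$
*Run either centralized gradient descent with $\eta\le\eta_0$, or DGD with $\eta H\le\sqrt{n/d}$. For any sign $a$ and bias $|b|\le B$, with probability at least $1-C/d$,*
$$\sup_{t\ge0}\ \frac1K\sum_k\langle w_k^t,\mu\rangle^2\le\frac{C\log d}{d}.\tag{5}$$

The filter is pinned by the pooled training noise $\sum_iy_i\xi_i$, and further training does not release it. Together, Theorems 4.3 and 4.4 separate two optimizers that use the same network, loss, data, initialization and step size.

### 4.4 The topology threshold and test error

The boundary in Theorem 4.4 is tight up to a constant factor.

**Theorem 4.5** (Recovery above the threshold)**.** *Assume (3) with $s$ even, $|\bar{\mathbb E}[yz^s]|\ge\alpha$ and $|S_{2,2}|\ge\alpha$. There are a sign $a$ and an interval $\mathcal I$ with the following property. If $\beta\le\beta_0$, $\varepsilon\in(0,1)$, $d\ge C$ and*
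$$\eta H\ge C\sqrt{n/d},\qquad \beta^2\tau\le\theta_0,$$
*then a filter with this sign and $b\in\mathcal I$ satisfies (2) with probability at least $1-C/d$.*

**Corollary 4.6** (Which graphs learn)**.** *Take the data and filter of Theorem 4.5, with (4) in force and $d$ and $n/d$ sufficiently large. Each of the following holds with probability at least $1-C/d$.*

- *If $\kappa\le n/d$, then any step size allowed by Assumption 4.1 gives (5).*
- *If $\kappa\ge Cn/d$, then $\eta=C\sqrt{n/d}/H$ is allowed and gives (2).*

To translate alignment into prediction, take identical clients. Let $\mathcal R_{k,L}^t$ be the least test error $\mathbb E(y-\psi)^2$ over $L$-Lipschitz functions $\psi$ of client $k$'s $m$ learned projections $\langle w_{k,r}^t,x\rangle$.

**Corollary 4.7** (Test error of the learned features)**.** *Suppose that $\mathbb E[y\mid z]$ is $(L/4)$-Lipschitz. On the event of Theorem 4.3 or 4.5 for one filter, every client has*
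$$\mathcal R^t_{k,L}\le\mathbb E\operatorname{Var}(y\mid z)+O(L^2\varepsilon)\qquad(t\ge CH\log d).$$
*On the event of Theorem 4.4 for all filters, every $t$ has*
$$\frac1K\sum_k\mathcal R^t_{k,L}\ge\mathbb Ey^2-O\big(L\sqrt{m\log d/d}\big).$$

The first benchmark is the Bayes risk. The second is the risk of predicting zero.

## 5 Examples

**Tasks.** Fix an even $s\ge4$. Let $z$ be standard Gaussian with density $p_0$, and let $\psi\ge0$ be a nonzero even smooth bump supported in $(-1,1)$. Put $y=c\,\psi^{(s)}(z)/p_0(z)$, with $c>0$ small enough that $|y|\le1$. Evenness and integration by parts give (3) and $\mathbb E[yz^s]\ne0$. The support gives $\mathbb E[y^2(z^2-1)]<0$. All results therefore apply on graphs with comparable hitting times.

For binary labels, take $z$ uniform on $[-1,1]$ and let $\mathbb E[y\mid z]$ be the Legendre polynomial of degree $s$.

**Topologies.** For a vertex-transitive $M$, all $H_k$ are equal and $\kappa=\sum_{l\ge2}(1-\lambda_2)/(1-\lambda_l)$. The table shows the outcome for these tasks at a large fixed $n/d$, using lazy walks and allowed step sizes.

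| Communication | $\kappa$ | Outcome |
|---|---|---|
| Ring of any size | at most $\pi^2/3$ | fails |
| Two-dimensional torus | $\Theta(\log K)$ | recovers for large $K$ |
| Three-dimensional torus | $\Theta(K^{1/3})$ | recovers for large $K$ |
| Expander | $\Theta(K)$ | recovers for large $K$ |
| Exact averaging after each step | not applicable | fails |

The required $K$ does not grow with $d$. The spectral gap alone predicts nothing here: $M=(1-g)I+gJ$ has $\kappa=K-1$ for every gap $g$, including the ring's.

**Placement.** Let $I-M=\operatorname{diag}(c)-cc^\top/\sum_kc_k$, with $c_k=1$ on half of the clients and $c_k=1/2$ on the rest. Then $G=(I-J)\operatorname{diag}(c)^{-1}(I-J)$, so $H_k/H$ equals $\frac12+O(1/K)$ or $1$, and $\kappa\asymp K$. Give the two halves the densities
$$\tfrac12p_0(z)\big[1\pm\tfrac14(1+y)(\cos z-e^{-1/2})\big],\qquad y\in\{-1,1\}.$$
The pooled law of $(x,y)$ does not depend on $\mu$. Nevertheless $S_{1,2}=0$ and $|S_{2,2}|\to e^{-1/2}/16$, so Theorem 4.3 applies for large $K$.

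## 6 Conclusion

Local memorization can make a feature learnable. It changes the objective that DGD follows, and hitting times measure the size of the change. This gives linear sample complexity on tasks where centralized descent fails almost up to $d^{s-1}$ samples, and it identifies the graphs on which the improvement occurs.

The separation compares optimizers on a fixed objective, and a server could avoid it by transforming the labels. We do not treat large gains, step sizes beyond Assumption 4.1, or training of the readout. The threshold is shown to be tight only under the hypotheses of Theorem 4.5.

## A Proofs

### A.1 Notation and parameter conventions

We take $\beta$ small, and then $\omega$ and $1/d$ small in terms of $\beta$. We always have $\beta^2\tau\|\sigma''\|_\infty\le1/8$. "With high probability" means with probability at least $1-C/d$. Constants are independent of $\beta$, except in A.3, in A.5 and where subscripted.

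Arrays $W=(w_k)$ and sample vectors $u\in\mathbb R^n$ carry the averaged norms $\|W\|^2=K^{-1}\sum_k\|w_k\|^2$ and $\|u\|^2=n^{-1}\sum_iu_i^2$. A bar denotes the mean over clients, and we identify a vector with the constant array. Define
$$(\mathcal XW)_i=\langle x_i,w_{k(i)}\rangle,\quad \mathcal C=(\eta G)^{1/2},\quad \mathcal B=\mathcal X\mathcal C,\quad g(u)_i=y_i\phi'(u_i),\quad T=\operatorname{diag}(\tau_{k(i)}).$$
Let $X$ be the restriction of $\mathcal X$ to constant arrays, so that $X^*u=n^{-1}\sum_iu_ix_i$.

We have $\|\mathcal C\|^2\le\omega$ and $\mathcal C(I-M)\mathcal C=\eta(I-J)$. Every array is uniquely $W=\bar w+\mathcal CZ$ with $\bar Z=0$, and then $\eta\|Z\|^2=\langle W,(I-M)W\rangle$. With $u^t=X\bar w^t+\mathcal BZ^t$, the update (1) becomes
$$\begin{aligned}\bar w^{t+1}&=\bar w^t+\eta\big[X^*g(u^t)-\overline{\nabla R(W^t)}\big],\\ Z^{t+1}&=MZ^t+(I-M)\big[\mathcal B^*g(u^t)-\mathcal C\nabla R(W^t)\big],\qquad Z^0=0.\end{aligned}\tag{6}$$
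For centralized descent, $\mathcal C$, $Z$ and $\tau$ vanish.

Finally, put $\Gamma_{ii'}=\eta G_{k(i)k(i')}/\bar n$. Then $\Gamma\succeq0$, $\|\Gamma\|\le\omega$, $\Gamma_{ii}=\tau_{k(i)}/d$, and $(\mathcal B\mathcal B^*)_{ii'}=\Gamma_{ii'}\langle x_i,x_{i'}\rangle$. In particular, $\tau/d\le\omega$.

### A.2 Noise geometry and consensus

Besides standard scalar concentration, we use two published inequalities for $n\times n$ matrices.

- **Gaussian matrices** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5). Let $Y$ have centered, jointly Gaussian entries. Put $\sigma_Y^2=\max(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|)$, and let $v_Y^2$ be the norm of the covariance matrix of the entries. Then $\|Y\|\le C(\sigma_Y+v_Y\log^{3/2}n+v_Yt)$ except with probability $e^{-t^2}$.
- **Matrix Chernoff** (Tropp, 2012). A sum $Y$ of independent positive semidefinite matrices of norm at most $r$ satisfies $\|Y\|\le C(\|\mathbb EY\|+r\log n)$ except with probability $1/n$.

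**Lemma A.1** (Noise geometry)**.** *The following hold with high probability.*

*(a) For all unit $v$ and $\chi\in[0,1]^n$, $n^{-1}\sum_i\chi_i\langle x_i,v\rangle^2\le C(\|\chi\|+\omega^2)$. In particular, $\|X\|\le C$.*

*(b) Fix functions $\psi_i(y,u)$ that are bounded by one and $1$-Lipschitz in $u$. Uniformly over $\|w\|\le2$, the averages*
$$\frac1n\sum_i\psi_i(y_i,0)x_i\qquad\text{and}\qquad\frac1n\sum_i\psi_i(y_i,\langle w,x_i\rangle)x_ix_i^\top$$
*are within $C\omega$ of their means, in Euclidean and operator norm respectively.*

*(c) $\|\mathcal B\mathcal B^*-T\|\le C(\omega+\tau^{3/4}\omega^{1/4})$.*

*Proof.* (a) The convex set $\mathcal K=\{u:n^{-1}\sum_iu_i^4\le6\}$ has standard Gaussian measure at least $1/2$. Gaussian concentration and a union bound place $(\langle\xi_i,v\rangle)_i$ within $C\omega$ of $\mathcal K$ for every $v$ in a $1/2$-net of the unit sphere of $\mu^\perp$. Twice the convex hull of this net contains the unit ball of $\mu^\perp$. Also $n^{-1}\sum_iz_i^4\le C$ by Chebyshev's inequality.

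Hence, for every unit $v$, we can write $Xv=u+u'$ with $n^{-1}\sum_iu_i^4\le C$ and $\|u'\|\le C\omega$. Cauchy–Schwarz gives (a).

(b) The first average is handled by Hoeffding's inequality on a net. For the second, it suffices to consider $Y_i(w)=\psi_i(y_i,\langle w,x_i\rangle)\langle x_i,v\rangle^2$ for $v$ in a $1/4$-net of the sphere. For integers $q\ge2$,
$$\mathbb E|Y_i(w)-Y_i(w')|^q\le2^{q-2}\,\mathbb E\big[\langle w-w',x_i\rangle^2\langle v,x_i\rangle^{2q}\big]\le\|w-w'\|^2C^qq!.$$
By Bernstein's inequality, the centered average of this increment is at most $C(\|w-w'\|\sqrt{t/n}+t/n)$ except with probability $2e^{-t}$. The value at $w=0$ obeys the same bound with $\|w-w'\|$ replaced by one.

Chain through $2^{1-l}$-nets of the ball for $0\le l\le l_*=\lceil\log_2(1/\omega)\rceil$, taking $t=C(l+1)d$ at level $l$. The total is at most $C(\omega+l_*^2\omega^2)\le C\omega$. The remaining increment has $\|w-w'\|\le2\omega$. It contributes at most $C\omega$, by (a) with $\chi_i=\min(1,|\langle w-w',x_i\rangle|)$, and so does its mean.

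(c) Let $\Xi$ have rows $\xi_i$, and let $\Xi'$ be an independent copy. Put $q=\log n$, and let $E$ be the $L^q$ norm of $\|\Gamma\circ(\Xi\Xi^\top-(d-1)I)\|$. We decouple as in Levina & Vershynin (2012). Jensen's inequality, followed by the rotation $(\Xi\pm\Xi')/\sqrt2$, bounds $E$ by twice the $L^q$ norm of $\|Y\|$, where $Y=\Gamma\circ\Xi\Xi'^\top$.

Given $\Xi'$, the rows of $Y$ are independent Gaussians with covariances $\Sigma_i=(\Gamma_i\Gamma_i^\top)\circ\Xi'\Xi'^\top$, where $\Gamma_i$ is column $i$ of $\Gamma$. Put $S=\|\Gamma\circ\Xi'\Xi'^\top\|$. Since $\Gamma^2\preceq\omega\Gamma$ and $\Gamma_i\Gamma_i^\top\preceq\Gamma_{ii}\Gamma$, the Schur product theorem gives
$$\Big\|\sum_i\Sigma_i\Big\|\le\omega S,\qquad \|\Sigma_i\|\le\frac\tau dS,\qquad \operatorname{tr}\Sigma_i\le\frac{\omega\tau}d\max_{i'}\|\xi'_{i'}\|^2 .$$
These bound $\|\mathbb EY^\top Y\|$, $v_Y^2$ and $\|\mathbb EYY^\top\|$, respectively. The $L^q$ norms of $S$ and of the maximum are at most $\tau+E$ and $Cd$. The Gaussian matrix inequality therefore yields
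$$E\le C\sqrt{\omega'(\tau+E)},\qquad \omega'=\omega+\frac{\tau\log^3n}d\le\omega+\sqrt{\tau\omega}.$$
The last step uses $\log^6n\le d$ and $\tau/d\le\omega$. Thus $E\le C(\omega+\tau^{3/4}\omega^{1/4})$, and Markov's inequality gives the same bound on the norm with failure probability $1/n$.

The signal part $\Gamma\circ zz^\top$ has the same norm as $\sum_iz_i^2\Gamma^{1/2}e_ie_i^\top\Gamma^{1/2}$. After truncation at $z_i^2\le C\log n$, matrix Chernoff bounds it by $C\omega'$. Replacing $d-1$ by $d$ costs at most $\omega$. $\square$

**Lemma A.2** (Consensus)**.** *With high probability, for every unit initialization and every $t$,*
$$\tfrac12\le\|\bar w^t\|\le\tfrac32,\qquad \max_k\|w_k^t-\bar w^t\|\le C\sqrt{(1+\tau)\omega}\le\tfrac14 .$$

*Proof.* Write $|\cdot|_1$ and $|\cdot|_2$ for unnormalized norms. Positive semidefiniteness gives $|(M^t-J)e_k|_2^2\le\lambda_2^t(M^t-J)_{kk}$. By Cauchy–Schwarz,
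$$\sum_{t\ge t_0}|(M^t-J)e_k|_2\le\sqrt{\lambda_2^{t_0}G_{kk}/(1-\lambda_2)}.$$
Fix $k$ and put $c_i=(\eta/\bar n)\sum_{t\ge0}|(M^t-J)_{k,k(i)}|$. Taking $t_0=0$ gives $|c|_2\le\sqrt{\omega\tau/d}$. Splitting the sum at $t_0=\lceil2\log(1/\omega)/(1-\lambda_2)\rceil$ gives
$$|c|_1\le2\eta t_0+\sqrt{n\omega\tau/d}\;\lambda_2^{t_0/2}\le C\sqrt{(1+\tau)\omega}.$$
Hoeffding's inequality and a net give $\sup_{\|v\|=1}\sum_ic_i|\langle x_i,v\rangle|\le C(|c|_1+\sqrt d\,|c|_2)$, simultaneously for all $k$.

Suppose that the claims hold before time $t$, so that all earlier filters have norm at most two. Unrolling (1) and using the last bound gives the disagreement bound at time $t$. Moreover,
$$\bar w^{t}=\big(1-\eta(\|\bar w^{t-1}\|^2-1)\big)\bar w^{t-1}+O\big(\eta(\beta+\sqrt{(1+\tau)\omega})\big).$$
For small $\eta$, the map $r\mapsto r-\eta r(r^2-1)$ increases on $[1/2,3/2]$ and moves each endpoint inward by at least $3\eta/8$. This closes the induction. $\square$

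### A.3 Proof of Theorem 4.2

Put $\zeta=\omega/\tau$, which is small. Then $\tau\le C$ and $h\asymp\sqrt{\omega\tau}=\tau\zeta^{1/2}$. Lemma A.1(c) gives $\|\mathcal B\mathcal B^*-T\|\le C\tau\zeta^{1/4}$. Hence $\|\mathcal B\|^2\le2\tau$ and $\|\mathcal B\|^2\operatorname{Lip}(g)\le1/4$.

**Step 1: an energy inequality.** Suppose that mean-zero arrays satisfy $Y^{t+1}=MY^t+(I-M)F^t$, with $\|F^t\|\le\frac12\|Y^t\|+f_t$. Applying $(\lambda y+(1-\lambda)f)^2\le\lambda y^2+(1-\lambda)f^2$ in each eigenspace of $M$ gives
$$\|\mathcal CY^{t+1}\|^2\le\|\mathcal CY^t\|^2-\tfrac\eta2\|Y^t\|^2+2\eta f_t^2.$$
Let "av" denote the average over a block $t_0\le t<t_0+N$. Using $\|\mathcal CY\|^2\le\omega\|Y\|^2$, and separately summing over the block, we obtain
$$\|\mathcal CY^t\|^2\le4\omega\max_{t'<t}f_{t'}^2\ \ \text{ if }Y^0=0,\qquad \operatorname{av}\|Y^t\|^2\le\frac2h\|\mathcal CY^{t_0}\|^2+4\operatorname{av}f_t^2.\tag{7}$$

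**Step 2: the trajectory.** The bracket in the second line of (6) has norm at most $C\sqrt\tau$, so $\|\mathcal CZ^t\|\le Ch$. Put $w=\bar w^{t_0}$. Throughout the block, $\|W^t-w\|\le Ch$.

Let $u^*$ be the unique solution of $u^*=Xw+Tg(u^*)$. Its coordinates are the maximizers that define $\Phi_{\tau_{k(i)}}(y_i,\langle w,x_i\rangle)$. Set $Y^t=Z^t-\mathcal B^*g(u^*)$. Then
$$u^t-u^*=X(\bar w^t-w)+\mathcal BY^t+(\mathcal B\mathcal B^*-T)g(u^*),$$
so $\|u^t-u^*\|\le\|\mathcal B\|\|Y^t\|+C\tau\zeta^{1/4}$.

The forcing of $Y^t$ is $\mathcal B^*(g(u^t)-g(u^*))-\mathcal C\nabla R(W^t)$. Its norm is at most $\frac14\|Y^t\|+C\sqrt h$. Since $\|\mathcal CY^{t_0}\|\le Ch$, (7) gives $\operatorname{av}\|Y^t\|^2\le Ch$. Therefore
$$\operatorname{av}\|u^t-u^*\|\le C\tau\zeta^{1/4}.\tag{8}$$

Let $\widehat U$ be the empirical version of $U$, and put $D^*=\operatorname{diag}(y_i\phi''(u_i^*))$. Differentiating the envelope gives
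$$\nabla\widehat U(w)=X^*g(u^*),\qquad \nabla^2\widehat U(w)=X^*D^*(I-TD^*)^{-1}X.$$
By Lemma A.1(b), the Hessian is within $C\omega$ of $\nabla^2U(w)$. Integrating from zero gives the same bound for the gradient. Summing the first line of (6) over the block and using (8) proves the first claim.

**Step 3: bounds on the derivative.** Dots denote derivatives with respect to the initialization. Put $D_t=\operatorname{diag}(y_i\phi''(u^t_i))$. Differentiating (6) gives $\dot u^t=Xv^t+\mathcal B\dot Z^t$ and
$$v^{t+1}=v^t+\eta\big[X^*D_t\dot u^t-\overline{\nabla^2R(W^t)\dot W^t}\big].$$
The forcing of $\dot Z^t$ is $\mathcal B^*D_t\dot u^t-\mathcal C\nabla^2R(W^t)\dot W^t$, of norm at most $\frac12\|\dot Z^t\|+C\sqrt\tau\|v^t\|$.

Let $V=\max_{t\le t_0+N}\|v^t\|$. By (7), $\|\mathcal C\dot Z^t\|\le ChV$ and $\operatorname{av}\|\dot Z^t\|\le CV$. Thus $\|v^t-v^{t_0}\|\le ChV$ in the block. Since $h$ is small, $V\le2\max_{t\le t_0}\|v^t\|$, and so
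$$\|v^t-v^{t_0}\|\le Ch\max_{t'\le t_0}\|v^{t'}\|\qquad(t_0\le t\le t_0+N).\tag{9}$$

**Step 4: the derivative.** Normalize the maximum in (9) to one. Put $v=v^{t_0}$, $\dot u^*=(I-TD^*)^{-1}Xv$ and $Y^t=\dot Z^t-\mathcal B^*D^*\dot u^*$. As in Step 2,
$$\|\dot u^t-\dot u^*\|\le\|\mathcal B\|\|Y^t\|+C\tau\zeta^{1/4}.$$
We have $|\dot u_i^*|\le2|\langle x_i,v\rangle|$ and $|(D_t-D^*)_{ii}|\le C\min(1,|u_i^t-u_i^*|)$. Lemma A.1(a) and Cauchy–Schwarz give
$$\|(D_t-D^*)\dot u^*\|^2+\|X^*(D_t-D^*)\dot u^*\|\le C(\|u^t-u^*\|+\omega^2).\tag{10}$$
The forcing of $Y^t$ is
$$\mathcal B^*\big[D_t(\dot u^t-\dot u^*)+(D_t-D^*)\dot u^*\big]-\mathcal C\nabla^2R(W^t)\dot W^t.$$
By (8) and (10), its norm is at most $\frac14\|Y^t\|+f_t$ with $\operatorname{av}f_t^2\le C\tau\zeta^{1/4}$. Again $\|\mathcal CY^{t_0}\|\le Ch$, so (7) yields $\operatorname{av}\|\dot u^t-\dot u^*\|\le C\tau\zeta^{1/8}$.

Together with (10), this shows that $\operatorname{av}X^*D_t\dot u^t$ is within $C\tau\zeta^{1/8}$ of $\nabla^2\widehat U(w)v$. The penalty term is within $Ch$ of $\nabla^2R(w)v$. Summing over the block proves the second claim. $\square$

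### A.4 The effective landscape

The function $U$ depends only on $\gamma=\langle w,\mu\rangle$ and $p=\|w\|^2$. We work on $\gamma^2\le p\le4$. By Gaussian integration by parts, $\partial_p$ acts inside the expectation as $\frac12\partial_u^2$, and $\partial_\gamma$ acts as $z\partial_u-\gamma\partial_u^2$. The Hermite recursion gives
$$\partial_p^q\partial_\gamma^\ell U=2^{-q}\,\bar{\mathbb E}\big[\mathrm{He}_\ell(z-\gamma\partial_u)\,\partial_u^{\ell+2q}\Phi_{\tau_k}(y,u)\big|_{u=\langle w,x\rangle}\big].\tag{11}$$

Define $\Theta(\varsigma,v)=\sigma'(v^*)$, where $v^*=v+\varsigma\sigma'(v^*)$. Each derivative of $\Theta$ is bounded on $|\varsigma|\,\|\sigma''\|_\infty\le1/8$, and
$$\partial_u\Phi_\tau(y,u)=\beta ay\,\Theta(\beta^2\tau ay,\ \beta u+b).$$
Hence (11) is $O(\beta^{\ell+2q})$. In particular, $|U_{pp}|\le1/2$.

Implicit differentiation gives $\Theta_\varsigma=\Theta\Theta_v$. By induction, $\partial_\varsigma^{j-1}\Theta=\partial_v^{j-1}(\Theta^j)/j$. Put $\theta=\beta^2\tau$ and $\Lambda_{j,\ell}=((\sigma')^j)^{(j+\ell-2)}$. Taylor expansion in (11) yields, uniformly in $(\gamma,p)$,
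$$\partial_\gamma^\ell U=\beta^\ell\Big[\sum_{j'=1}^j\frac{a^{j'}\theta^{j'-1}}{j'!}S_{j',\ell}\Lambda_{j',\ell}(b)+O(\theta^j+\beta)\Big].\tag{12}$$

Every derivative of $\sigma$ tends to zero at infinity, because $\sigma$ has limits there and bounded derivatives. So $\Lambda_{j,1}$ vanishes at infinity. It is not identically zero, since $(\sigma')^j$ is not a polynomial. Therefore $\Lambda_{j,2}=\Lambda_{j,1}'$ takes both signs.

**Lemma A.3.** *Under the hypotheses of Theorem 4.3 or 4.5, one of the following holds on the whole domain.*

- *(L1) $|U_\gamma|\ge c_\beta\tau$.*
- *(L2) $U_\gamma(0,p)=0$, $\ U_{\gamma\gamma}\ge c_\beta\tau$, and $|U_\gamma|+|U_{\gamma p}|\le C_\beta|\gamma|U_{\gamma\gamma}$.*

*Proof.* For Theorem 4.3, choose a compact interval $\mathcal I$ on which $\Lambda_{j,1}\ne0$ if $\ell=1$, and $S_{j,2}\Lambda_{j,2}>0$ if $\ell=2$. Take $\theta_0$ small and then $\beta_0\le c\theta_0^{j-1}$. The term $j'=j$ dominates (12), and $\tau$ is of constant order. This gives (L1) if $\ell=1$.

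If $\ell=2$, it gives the lower bound on $U_{\gamma\gamma}$. By (11) and $\mathbb E_k[z\mid y]=0$, both $U_\gamma$ and $U_{\gamma p}$ vanish at $\gamma=0$. Their derivatives are bounded, so (L2) follows.

For Theorem 4.5, write $U=U^0+U^1$, where $U^0(w)=\bar{\mathbb E}[y\phi(\langle w,x\rangle)]$. By (3) and (11),
$$\partial_\gamma^qU^0(0,p)=0\quad(0\le q<s),\qquad \partial_\gamma^sU^0=\beta^s\big[a\,\bar{\mathbb E}[yz^s]\,\sigma^{(s)}(b)+O(\beta)\big].\tag{13}$$
The $u$-derivatives of $\Phi_{\tau_k}-y\phi$ of order $q\ge1$ are $O(\theta\beta^q)$. The same expansion therefore gives
$$U^1_{\gamma\gamma}=\beta^2\theta\big[\tfrac12S_{2,2}\Lambda_{2,2}(b)+O(\theta+\beta)\big],\qquad U^1_{\gamma\gamma p}=O(\theta),\qquad U^1_\gamma(0,p)=0.$$
By analyticity, there is a compact interval $\mathcal I$ on which $S_{2,2}\Lambda_{2,2}>0$ and $\sigma^{(s)}\ne0$. Choose $a$ so that the leading term in (13) is positive. Since $s$ is even, Taylor's theorem gives
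$$U_{\gamma\gamma}\ge c_\beta(\tau+\gamma^{s-2}),\qquad |U_\gamma|+|U_{\gamma p}|\le C_\beta|\gamma|(\tau+\gamma^{s-2}).\qquad\square$$

### A.5 Proof of Theorems 4.3 and 4.5

In both theorems, $\zeta=\omega/\tau$ can be made as small as we wish by increasing $C$. Put
$$w_l=\bar w^{lN},\qquad \hat w_l=w_l/\|w_l\|,\qquad \hat\gamma_l=\langle\hat w_l,\mu\rangle,\qquad \nu=2U_p-(p-1).$$
The chain rule gives $\nabla(U-R)=\nu w+U_\gamma\mu$ and
$$\nabla^2(U-R)=\nu I+U_{\gamma\gamma}\mu\mu^\top+2U_{\gamma p}(\mu w^\top+w\mu^\top)-(2-4U_{pp})ww^\top .$$
Terms of order $h^2$ are absorbed by $h\tau\zeta^{1/8}$. Theorem 4.2 therefore implies
$$\hat w_{l+1}=\hat w_l+\frac{hU_\gamma}{\|w_l\|}(\mu-\hat\gamma_l\hat w_l)+O(h\tau\zeta^{1/8}).\tag{14}$$

**Step 1: leaving the equator under (L2).** Following the idea of Jin et al. (2017), we show that the set of trapped initializations is thin. Write $w^0=\mu\sin\varphi+w_\perp\cos\varphi$, fix the unit vector $w_\perp\perp\mu$, and differentiate in $\varphi\in(-\pi/2,\pi/2)$.

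Fix a small constant $\gamma_0$ and suppose that $|\hat\gamma_{l'}|\le\gamma_0$ for all $l'\le l$. Define
$$e_l=\frac{\mu-\hat\gamma_l\hat w_l}{\sqrt{1-\hat\gamma_l^2}},\qquad \tilde v_l=\frac{v^{lN}}{\|w_l\|},\qquad \lambda=U_{\gamma\gamma}(w_l)\ge c\tau,\qquad \varepsilon_1=\gamma_0+\zeta^{1/8}.$$
By (L2), Theorem 4.2 and (14),
$$\|e_{l+1}-e_l\|\le Ch\lambda\varepsilon_1,\qquad \|w_{l+1}\|/\|w_l\|=1+h\nu+O(h\lambda\varepsilon_1).$$
Dividing by the norm thus cancels the term $\nu I$ of the Hessian. Since $\|\mu-e_l\|\le2\gamma_0$, Theorem 4.2 gives
$$\tilde v_{l+1}=\big(I+h\lambda e_le_l^\top-hr_l\hat w_l\hat w_l^\top\big)\tilde v_l+O\Big(h\lambda\varepsilon_1\max_{l'\le l}\|\tilde v_{l'}\|\Big),$$
with $0\le r_l\le C$. Here (9) lets us restrict the maximum to block endpoints.

Let $\pi_l=\langle e_l,\tilde v_l\rangle$ and $q_l=\|\tilde v_l-\pi_le_l\|$, so that $\pi_0=1$ and $q_0=0$. Suppose inductively that $q\le\pi$ and that $\pi$ is nondecreasing up to $l$. The maximum above is then at most $2\pi_l$. Since $e_l\perp\hat w_l$, for small $\varepsilon_1$ we get
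$$q_{l+1}\le q_l+Ch\lambda\varepsilon_1\pi_l\le(1+h\lambda/2)\pi_l\le\pi_{l+1}.$$
This closes the induction and shows that $\pi_{l+1}\ge(1+ch\tau)^{l+1}$.

Let $I_l$ be the set of $\varphi$ with $|\hat\gamma_{l'}|\le\gamma_0$ for all $l'\le l$. Since $\partial_\varphi\hat\gamma_l=\sqrt{1-\hat\gamma_l^2}\,\pi_l$, the function $\hat\gamma_{l+1}$ has positive derivative on $I_l$. By induction, each $I_l$ is an interval, of length at most $C(1+ch\tau)^{-l}$. The angle $\varphi$ is independent of $w_\perp$ and the data, and its density is at most $C\sqrt d$. So, with high probability, $|\hat\gamma_l|>\gamma_0$ for some $l\le C\log d/(h\tau)$.

**Step 2: alignment.** By (14),
$$\hat\gamma_{l+1}=\hat\gamma_l+\frac{hU_\gamma}{\|w_l\|}(1-\hat\gamma_l^2)+O(h\tau\zeta^{1/8}).$$
Take $\zeta$ small in terms of $\varepsilon$, and suppose that $1-\hat\gamma_l^2\ge\varepsilon/4$. Under (L1), $\hat\gamma_l$ moves by at least $ch\tau\varepsilon$ in a fixed direction. Under (L2), we have $U_\gamma\operatorname{sign}\gamma\ge c\tau|\gamma|$, so $|\hat\gamma_l|$ increases by at least $ch\tau\varepsilon$ once it exceeds $\gamma_0$.

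Within any block, the squared cosine changes by at most $Ch\le\varepsilon/4$. After $C/(h\tau\varepsilon)$ further blocks, it therefore stays above $1-3\varepsilon/4$ forever. Lemma A.2 transfers this to every client at a cost of $\varepsilon/4$. The number of rounds is $C\log d/(\eta\tau)$, and $1/(\eta\tau)=H\zeta^2\le H$. $\square$

### A.6 Proof of Theorem 4.4

We compare with an auxiliary trajectory, in the spirit of Chen et al. (2019). The contraction comes from a random linear term that dominates the curvature, as in Fyodorov & Le Doussal (2014).

The hypothesis says that $\tau\le\omega$. Hence $\|\mathcal B\|^2\le C\omega$ and $\eta\|\mathcal X\|^2\le C(\eta+\omega)$. Put $\delta=\sqrt{\log d/d}$, and assume that $\omega,\delta\le\beta^3$.

Let $\widetilde W^t$ follow (1) on the data $(\xi_i,y_i)$, starting from the normalized projection of $w^0$ onto $\mu^\perp$. It stays in $\mu^\perp$, and Lemma A.2 applies to it as the case $z=0$. With high probability, $\|W^0-\widetilde W^0\|\le C\delta$.

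**Step 1: the objective near the equator.** Consider the convex set
$$\mathcal D=\{w:\|w\|\le3/2,\ |\langle w,\mu\rangle|^{s-2}\le\omega\}.$$
The first part of (13) uses only (3). With (11), it gives $\|\nabla^2U^0\|\le C\beta^2\omega$ on $\mathcal D$. Let $\widehat U^0$ be the empirical version of $U^0$, and put $\bar\xi=\phi'(0)\,n^{-1}\sum_iy_i\xi_i$.

With high probability, $\|\bar\xi\|\asymp\beta\omega$ and $|n^{-1}\sum_iy_iz_i|\le C\omega\delta$. Lemma A.1(b) and integration from zero then give, on $\mathcal D$,
$$\|\nabla^2\widehat U^0\|\le C\beta^2\omega,\qquad \nabla\widehat U^0=\bar\xi+O(\beta^2\omega).\tag{15}$$

**Step 2: either trajectory, while its mean stays in $\mathcal D$.** The update is a gradient step on
$$\Psi(W)=\tfrac12\|Z\|^2+\overline{R(W)}-\frac1n\sum_iy_i\phi((\mathcal XW)_i),$$
restricted to $\mu^\perp$ for the auxiliary trajectory. When all filters have norm at most two, $\eta\nabla^2\Psi\preceq2I$. So $\Psi$ does not increase. Initially $Z$ and $R$ vanish, and (15) gives
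$$\tfrac12\|Z^t\|^2\le C\beta\omega+C\beta\sqrt\omega\,\|Z^t\|.$$
Therefore
$$\|\mathcal BZ^t\|+\|\mathcal CZ^t\|\le C\omega.\tag{16}$$

Put $\nu_t=\|\bar w^t\|^2-1$. The linear term in the disagreement averages to zero, so $\overline{\nabla R(W^t)}=\nu_t\bar w^t+O(\omega^2)$. By (6), (15) and (16),
$$\bar w^{t+1}=(1-\eta\nu_t)\bar w^t+\eta\bar\xi+O(\eta\beta^2\omega).$$
Taking norms and inducting from $\nu_0=0$ gives $|\nu_t|\le C\beta\omega$.

Define $\psi_t=\langle\bar w^t,\bar\xi\rangle/\|\bar\xi\|+\frac12\|\bar w^t\|$. For small $\beta$,
$$\psi_{t+1}\ge(1-\eta\nu_t)\psi_t+0.4\,\eta\|\bar\xi\|,\qquad \|\bar w^{t+1}\|\le(1-\eta\nu_t)\|\bar w^t\|+1.1\,\eta\|\bar\xi\|.$$
These inequalities preserve $\psi_t\ge\|\bar w^t\|/4$, which holds initially with high probability. Thus $\psi_t\in[1/8,3]$ and $\psi_{t+1}/\psi_t\ge1-\eta\nu_t+c\eta\beta\omega$. Taking logarithms and summing gives
$$-\sum_{t_1\le t<t_2}\eta\nu_t\le C-c\eta\beta\omega(t_2-t_1).\tag{17}$$

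**Step 3: contraction.** Let $W,W'$ be two iterates covered by Step 2, and let $\bar\nu$ be the average of their values of $\nu$. Their images under (1) differ by $Q(W-W')$, where
$$Q=M+\eta\mathcal X^*D\mathcal X-\eta\operatorname{diag}(R_k)$$
is symmetric. Here $D$ is diagonal, $D_{ii}$ is the average of $y_i\phi''$ between the two preactivations of sample $i$, and
$$R_k=\nu^{(k)}I+\tfrac12(w_k+w_k')(w_k+w_k')^\top,\qquad \nu^{(k)}=\tfrac12(\|w_k\|^2+\|w_k'\|^2)-1.$$

Consider an array $V=v+\mathcal CY$. Replacing $W,W'$ by their means changes $D_{ii}$ by at most $C\beta^2\min(1,|(\mathcal BZ)_i|+|(\mathcal BZ')_i|)$. So (15), (16) and Lemma A.1(a) give $\langle Xv,DXv\rangle\le C\beta^2\omega\|v\|^2$. Using $\|D\|\le C\beta^2$ and $\|\mathcal B\|\le C\sqrt\omega$ for the other terms,
$$\langle\mathcal XV,D\mathcal XV\rangle\le C\beta^2\omega\|v\|^2+\tfrac14\|Y\|^2.$$
The numbers $\nu^{(k)}-\bar\nu$ are bounded. They have nonnegative mean and mean square $O(\omega^2)$. Hence
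$$\langle V,\operatorname{diag}(R_k)V\rangle\ge\bar\nu\|V\|^2-C\omega^{3/2}\|v\|\|Y\|-C\omega\|Y\|^2.$$
Also $\langle V,MV\rangle=\|V\|^2-\eta\|Y\|^2$, and $Q\succeq-\frac14I$ because $M\succeq0$. Combining these bounds gives
$$-P\preceq Q\preceq P,\qquad P=\rho I-\tfrac12(I-M),\qquad \rho=1-\eta\bar\nu+C\eta\beta^2\omega\in[0.9,1.1].\tag{18}$$
For small $\beta$, (17) shows that along either pair $(W^t,\widetilde W^t)$ or $(\widetilde W^{t+1},\widetilde W^t)$,
$$\prod_{t_1\le t<t_2}\rho_t\le Ce^{-c\eta\beta\omega(t_2-t_1)}.\tag{19}$$

**Step 4: the omitted signal.** Applying (1) with the true data to $\widetilde W^t$ gives $\widetilde W^{t+1}+\eta F^t$, where
$$F^t_k=\frac\mu{\bar n}\sum_{i:\,k(i)=k}g_i^tz_i,\qquad g^t=g(\mathcal X\widetilde W^t).$$
Condition on $(y,\xi,w^0)$. Then $g^t$ is fixed, $|g_i^t|\le C\beta$, and the $z_i$ are independent and centered by (3).

By Jensen's inequality, the squared conditional sub-Gaussian norm of $z_i$ is at most $\varsigma_i=C\log(2\,\mathbb E[e^{z_i^2/C}\mid y_i])$. These variables have bounded second moments, so $\sum_i\varsigma_i\le Cn$ with high probability. It follows that $\|\bar F^t\|^2$ has conditional sub-exponential norm at most $C\beta^2/n$. Next,
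$$\|\mathcal CF^t\|^2=\frac1n(g^t\circ z)^\top\Gamma(g^t\circ z).$$
Diagonalizing $\Gamma$ and using the triangle inequality bounds its sub-exponential norm by $C\beta^2n^{-1}\sum_i\Gamma_{ii}\varsigma_i\le C\beta^2\omega/d$.

To treat all times at once, note that the auxiliary mean is always in $\mathcal D$ and that $\max_i\|x_i\|\le C\sqrt n$. By (18) and (19), the auxiliary path has total length at most $Cn$. The event that this length bound holds depends only on $(y,\xi,w^0)$. On it, the path has an $n^{-3}$-net of at most $Cn^4$ points. The array $F^t$ is a $Cn$-Lipschitz function of $\widetilde W^t$, and $\log n\le s\log d$. A conditional union bound over the net gives, with high probability and for all $t$,
$$\|\bar F^t\|\le C\beta\omega\delta,\qquad \|\mathcal CF^t\|^2\le C\beta^2\omega\delta^2.\tag{20}$$

**Step 5: closing the induction.** Suppose that the true mean is in $\mathcal D$ up to time $t$. Write $V^t=W^t-\widetilde W^t=\bar V^t+\mathcal CY^t$, so that $V^{t+1}=Q_tV^t+\eta F^t$. By (18) and polarization,
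$$\begin{aligned}\langle V^{t+1},Q_tV^t\rangle&\le\frac1{2\rho_t}\langle V^{t+1},P_tV^{t+1}\rangle+\frac{\rho_t}2\langle V^t,P_tV^t\rangle\\&\le\frac12\|V^{t+1}\|^2-\frac\eta5\|Y^{t+1}\|^2+\frac{\rho_t^2}2\|V^t\|^2 .\end{aligned}$$
Moreover, $\langle V^{t+1},F^t\rangle\le\|V^{t+1}\|\|\bar F^t\|+\|Y^{t+1}\|\|\mathcal CF^t\|$. With (20), this gives
$$\|V^{t+1}\|^2\le\rho_t^2\|V^t\|^2+C\eta\beta\omega\big(\delta\|V^{t+1}\|+\delta^2\big).$$
Unrolling with (19), the maximum $\Delta=\max_{t'\le t+1}\|V^{t'}\|$ satisfies $\Delta^2\le C\delta\Delta+C\delta^2$. So $\Delta\le C_1\delta$, with $C_1$ independent of $t$.

The upper bound in (4) ensures that $(C_1\delta)^{s-2}\le\omega$. Thus the true mean is in $\mathcal D$ at time $t+1$, as it is at time zero. The induction holds for all $t$, and (5) follows because $\widetilde W^t\perp\mu$. $\square$

### A.7 Proofs of the corollaries

*Corollary 4.6.* Assumption 4.1 allows exactly the step sizes with $\eta H\le\kappa\omega$. If $\kappa\le\omega^{-2}$, they all satisfy $\eta H\le1/\omega$, and Theorem 4.4 applies. If $\kappa\ge C\omega^{-2}$, the stated step size is allowed and gives $\tau=C\omega$. For large $n/d$ we have $\beta^2\tau\le\theta_0$, and Theorem 4.5 applies. $\square$

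*Corollary 4.7.* Let $F(z)=\mathbb E[y\mid z]$. A recovered filter $w$ has $\|w\|\ge1/4$ by Lemma A.2, and $\|\pm w/\|w\|-\mu\|^2\le2\varepsilon$ for one choice of sign. The readout $F(\pm\langle w,x\rangle/\|w\|)$ is $L$-Lipschitz and has excess risk $O(L^2\varepsilon)$.

For the second claim, let the matrix $\mathbf W_k$ have client $k$'s filters as rows. Since $\mathbb Ey=0$ and $\xi$ is independent of $y$,
$$\mathbb E[y\,\psi(\mathbf W_kx)]=\mathbb E\big[y\,(\psi(\mathbf W_kx)-\psi(\mathbf W_k\xi))\big]\le L\,\mathbb E|z|\,\|\mathbf W_k\mu\|.$$
Use $\mathbb E(y-\psi)^2\ge\mathbb Ey^2-2\,\mathbb E[y\psi]$, average over $k$, and apply (5) to each filter. $\square$
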